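\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[teo]{Definition}
\newtheorem{remarks}[teo]{Remarks}
\newtheorem{example}[teo]{Example}

\title{Optimal stopping for Markov processes with positive jumps:\\
moving boundaries and value matching at one level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted optimal stopping of a real standard Markov process without negative jumps, when the horizon may be finite and the reward may depend on time. In the perpetual problem, Crocce and Mordecki verify a constant threshold through an equation at one point. We extend their theorem to moving boundaries. Under the analogues of their hypotheses, it is still enough to match value and reward at one fixed level above the boundary, provided that the boundary is continuous and moves no faster than the process can descend. The proof rests on a unique continuation property that needs neither densities nor the Feller property. For time-independent rewards with a single sign change condition, and under integrability, accessibility and non-atomicity assumptions, no majorization has to be checked: the optimal boundary for all horizons is the unique solution, among such curves above the sign change, of an equation that involves only Green kernels. The constant in the speed restriction is sharp for this uniqueness. As an application, we characterize the exercise boundary of the American call on an Ornstein--Uhlenbeck process with positive jumps and finite mean, under a support condition, through its stationary law.
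\end{abstract}

\section{Introduction}

In an optimal stopping problem (OSP) one observes a random process and decides, knowing only its past, when to take a reward. Here the process $X$ is a real Markov process without negative jumps. Given a discount $\alpha>0$, a horizon $T\le\infty$ and a reward $g(t,x)$, we look for the value function $V$ and a stopping time $\tau^*$ such that
\begin{equation}\label{eq:osp}
V(t,x)=\sup_{\tau\le T-t}\E_x\,e^{-\alpha\tau}g(t+\tau,X_\tau)
=\E_x\,e^{-\alpha\tau^*}g(t+\tau^*,X_{\tau^*}).
\end{equation}
For the general theory and its history see \citet{ps}.

The perpetual problem, in which $T=\infty$ and $g$ does not depend on time, is the best understood. The representation approach of \citet{salminen} was carried over to processes with jumps by \citet{ms} and \citet{cst}. General rewards for spectrally negative L\'evy processes are treated by \citet{ek}. Our starting point is the theorem of \citet{cm}, see also \citet{crocce}. Let $G_\alpha$ be the Green kernel of $X$. Suppose that on $[x^*,\infty)$ the reward is the potential of a function $f$ which is non-negative there. Their theorem says that the threshold $x^*$ is optimal if
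\begin{equation}\label{eq:root}
g(x^*)=\int_{(x^*,\infty)}f(y)\,G_\alpha(x^*,dy)
\end{equation}
and the resulting candidate for $V$ majorizes $g$. Thus an equality at one point gives equality on the whole stopping region. The existence of $x^*$ and the majorization are hypotheses, and in their application both are checked numerically.

When the horizon is finite, the threshold becomes a curve. The usual equation for it matches value and reward along the unknown curve \citep{kim,jacka91,cjm}. \citet{peskir} proved uniqueness for that equation in the case of the American put; for models with jumps see \citet{pham} and \citet{cs}. This method requires the transition probabilities from every point of the curve. A second kind of equation, of Laplace or Fredholm type, goes back to \citet{mckean}, who left uniqueness open; see also \citet{go}, and \citet{ccms} for a perpetual multidimensional analogue. The closest result to ours is that of \citet{cf}. They derive such equations for Brownian motion and, in the one-dimensional one-sided case, prove uniqueness among continuous monotone curves. We know of no uniqueness result of this second kind for stopping problems with jumps.

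We ask whether the one-point character of \eqref{eq:root} survives for moving boundaries, for the whole class of processes of Crocce and Mordecki. The answer depends on the least time $\ell(x,y)$ in which $X$ can descend from $y$ to $x$. We work with continuous curves $b$ that lie below a level $c$, can be reached from $c$, and satisfy $\ell(b(s),b(t))\le|s-t|$. We call them admissible. If $X$ can descend arbitrarily fast, every continuous curve below $c$ is admissible. We prove the following.
\begin{itemize}
\item Theorem \ref{teo:main} extends the theorem of Crocce and Mordecki to admissible curves, any horizon and time-dependent rewards. Value and reward are matched only at the level $c$, which the curve need not touch. When $f$ is strictly positive above the curves, the theorem also excludes a second admissible solution.
\item Theorem \ref{teo:exist} concerns time-independent rewards, under the hypotheses (H1)--(H4) below, the main one being a single sign change. It proves existence and uniqueness, and has no majorization condition. The boundary for all horizons is characterized by equation \eqref{eq:green}, which involves only the Green kernels at the point $c$.
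\item Example \ref{ex:sharp} shows that this uniqueness fails if the speed restriction is relaxed by any factor larger than one.
\end{itemize}
For time-dependent rewards we do not prove that an admissible optimal curve exists.

The method has three steps. Let $w$ be the difference between the candidate value and the potential of $f$. First, as $X$ has no negative jumps, the condition $w(\cdot,c)=0$ lets us solve for $w$ downwards in space, by means of a Volterra kernel $W$. This kernel plays the role of the scale function of \citet{ny}, who bound its iterates by a geometric sequence divided by $n!$. We show that the ratio of the sequence can be any number larger than the descent time. Second, we deduce that the Cauchy transform of $w$ in the time variable extends analytically across the real axis. Hence $w$ vanishes at almost every time at each level above the curve. This is a probabilistic counterpart of Holmgren's uniqueness theorem, and it is the main new ingredient. Third, we conclude by martingale comparisons, adapting for uniqueness the scheme of \citet{peskir}.

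Section \ref{sec:main} fixes the setting and states the theorems, and Section \ref{sec:proofs} proves them. Section \ref{sec:app} treats the L\'evy-driven Ornstein--Uhlenbeck process, a model for electricity prices \citep{benth}.

\section{Preliminaries and main result}\label{sec:main}

Throughout, $X$ is a real, time-homogeneous, non-terminating standard Markov process. That is, $X$ is c\`adl\`ag, strong Markov and quasi-left-continuous, with a Borel transition function and a right-continuous complete filtration $\{\F_s\}$. We assume that $X$ has no negative jumps. Discounted quantities are set to zero at an infinite stopping time.

For $\beta>0$, the Green kernel and the resolvent are
\[
G_\beta(x,H)=\int_0^\infty e^{-\beta s}\,\P_x(X_s\in H)\,ds,\qquad
R_\beta k(x)=\int_\R k(y)\,G_\beta(x,dy).
\]
If $R_\beta|k|<\infty$ and $\tau$ is a stopping time, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
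R_\beta k(x)=\E_x\int_0^\tau e^{-\beta s}k(X_s)\,ds+\E_x\,e^{-\beta\tau}R_\beta k(X_\tau).
\end{equation}
Put $\rho_x=\inf\{s\ge0\colon X_s\le x\}$. If $X$ starts from $y\ge x$, then $X_{\rho_x}=x$ on $\{\rho_x<\infty\}$. As in \citet[Lemma 3.1]{cm}, it follows that
\begin{equation}\label{eq:factor}
G_\beta(y,H)=\E_y\big(e^{-\beta\rho_x}\big)\,G_\beta(x,H),\qquad x\le y,\quad H\subset(-\infty,x].
\end{equation}
For $x\le y$ define the \emph{descent time}
\[
\ell(x,y)=\ell(y,x)=\inf\{r\ge0\colon \P_y(\rho_x\le r)>0\}\in[0,\infty].
\]

\begin{lem}\label{lem:ell}
If $x\le y\le z$, then $\ell(x,z)=\ell(x,y)+\ell(y,z)$. If $x<c$ and $\ell(x,c)<\infty$, then:
\begin{itemize}
\item[\rm(a)] $y\mapsto\ell(y,c)$ is continuous on $[x,c]$;
\item[\rm(b)] $\P_c$-a.s., $s\ge\ell(X_s,c)$ for every $s$ such that $X_s\in[x,c]$;
\item[\rm(c)] $G_\alpha(c,\cdot)$ charges every non-empty open subinterval of $[x,c]$.
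\end{itemize}
\end{lem}

\begin{proof}
The law of $\rho_x$ under $\P_z$ is the convolution of the laws of $\rho_y$ under $\P_z$ and of $\rho_x$ under $\P_y$. This gives additivity.

For (a) we work under $\P_c$, on the event $\{\rho_x<\infty\}$, which has positive probability. If $y_n\downarrow y$ in $[x,c]$, then $\rho_{y_n}\uparrow\rho_y$ by quasi-left-continuity. Since $\rho_y-\rho_{y_n}\ge\ell(y,y_n)$ a.s., we get $\ell(y,y_n)\to0$. If $y_n\uparrow y$ strictly, then $\rho_{y_n}\downarrow\rho:=\inf\{s\colon X_s<y\}$, and $X_\rho=y$. The strong Markov property at $\rho$ gives $\rho_{y_n}-\rho\ge\ell(y_n,y)$ a.s., so $\ell(y_n,y)\to0$.

Almost surely $\rho_y\ge\ell(y,c)$ for all rational $y\in[x,c]$, and with (a) this gives (b). Finally, $X$ visits any given point of $[x,c]$ with positive probability and is right-continuous, which gives (c).
\end{proof}

\begin{defn}
Let $c\in\R$. A function $b$ from a time interval to $(-\infty,c]$ is \emph{$c$-admissible} if it is continuous and, for all $s$ and $t$,
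\begin{equation}\label{eq:speed}
\ell(b(t),c)<\infty,\qquad \ell(b(s),b(t))\le|s-t|.
\end{equation}
\end{defn}

The constant $b\equiv c$ is always admissible. For Brownian motion, and for the processes of unbounded variation of Section \ref{sec:app}, we have $\ell\equiv0$ and \eqref{eq:speed} is no restriction.

\subsection{Main results}

In \eqref{eq:osp} the variable $t$ runs over the real numbers $t\le T$, and the supremum is over the stopping times for which the expectation is defined. The reward $g\colon\R^2\to\R$ is continuous. If $T<\infty$, we assume that
\begin{equation}\label{eq:terminal}
\E_x\sup_{s\ge0}e^{-\alpha s}|g(T,X_s)|<\infty,\qquad x\in\R.
\end{equation}
Let $f\colon\R^2\to\R$ be a Borel function, continuous in $t$, such that $\bar f=\sup_t|f(t,\cdot)|$ satisfies $R_\alpha\bar f<\infty$ everywhere. For smooth rewards the natural choice is $f=(\alpha-\partial_t-\mathcal A)g$, where $\mathcal A$ is the generator of $X$. To a curve $b$ we associate the candidate value
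\[
V_b(t,x)=\E_x\Big(\int_0^{T-t}e^{-\alpha s}f(t+s,X_s)\ind{\{X_s>b(t+s)\}}\,ds
+e^{-\alpha(T-t)}g(T,X_{T-t})\Big)
\]
and the stopping time
\[
\tau_b=\inf\{s\in[0,T-t)\colon X_s>b(t+s)\}\wedge(T-t).
\]
Here and below, terms evaluated at time $T$ are omitted when $T=\infty$.

\begin{teo}\label{teo:main}
Let $X$, $g$ and $f$ be as above, and let $b$ be $c$-admissible. Define $\tilde g$ by {\rm(i)}, and assume {\rm(ii)--(v)}:
\begin{itemize}
\item[\rm(i)] $\tilde g(t,x)=\E_x\int_0^\infty e^{-\alpha s}f(t+s,X_s)\,ds$;
\item[\rm(ii)] $V_b(t,c)=\tilde g(t,c)$ for almost every $t<T$;
\item[\rm(iii)] $f(t,x)\ge0$ for $x>b(t)$;
\item[\rm(iv)] $V_b(t,x)\ge g(t,x)$ for $x\le b(t)$;
\item[\rm(v)] $g(t,x)=\tilde g(t,x)$ for $x\ge b(t)$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[\rm(a)] $V=V_b$ everywhere, $V(t,x)=g(t,x)$ for $x>b(t)$, and $\tau_b$ is optimal. So is every stopping time $\tau\le\tau_b$ such that $V=g$ at $(t+\tau,X_\tau)$ on $\{\tau<\infty\}$.
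\item[\rm(b)] Let $b_1$ be a $c$-admissible curve that satisfies {\rm(ii)} and {\rm(v)}. If $f(t,x)>0$ for all $x>\min\{b(t),b_1(t)\}$, then $b_1=b$.
\end{itemize}
\end{teo}

\begin{remarks}
(1) Take $T=\infty$, $f$ and $g$ independent of time, and $b\equiv c=x^*$. Then (ii) is \eqref{eq:root}, and part (a) is Theorem 2.2 of \citet{cm}, with the same numbering of hypotheses. As in their proof, we read their integrals over $(x^*,\infty)$ and their condition (iv) for $x\le x^*$.

(2) The time axis is unbounded to the left because the curve at time $t$ is detected at level $c$ only from starting times up to $t-\ell(b(t),c)$. If $\ell\equiv0$, the same proof works with time restricted to $t>T_0$, for any $T_0<T$.
\end{remarks}

When the reward does not depend on time, we can construct the curve and dispense with (iv). Put $Y_s=e^{-\alpha s}g(X_s)$ and $Y_\infty=0$. Denote the value with remaining time $u\in[0,\infty]$ by
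\[
v(u,x)=\sup_{\tau\le u}\E_xY_\tau .
\]
We assume that there are a level $a\in\R$ and a Borel function $f$ with $R_\alpha|f|<\infty$ such that, for every $x\in\R$:
\begin{itemize}
\item[(H1)] $g$ is continuous and positive at some point, $\E_x\sup_s|Y_s|<\infty$, and $Y_s\to0$ $\P_x$-a.s.\ as $s\to\infty$;
\item[(H2)] $g=R_\alpha f$ on $[a,\infty)$, and $f>0$ on $(a,\infty)$;
\item[(H3)] $Y+N$ is a $\P_x$-submartingale, where $N_s=\int_0^se^{-\alpha r}f(X_r)\ind{\{X_r>a\}}\,dr$;
\item[(H4)] $\P_x(\rho_a<\infty)>0$, and $G_\alpha(x,\cdot)$ has no atoms in $(a,\infty)$.
\end{itemize}
Conditions (H2) and (H3) say, in a weak sense, that $(\alpha-\mathcal A)g$ is positive above $a$ and non-positive elsewhere. For instance, (H3) holds if $g=R_\alpha f$ on $\R$ and $f\le0$ on $(-\infty,a]$. It also allows kinks, like that of $(x-K)^+$.

For a Borel function $b\colon[0,\infty)\to[a,\infty]$ and $u<\infty$, the candidate value is now
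\[
v_b(u,x)=\E_x\Big(Y_u+\int_0^u\ind{\{X_s>b(u-s)\}}\,dN_s\Big).
\]

\begin{teo}\label{teo:exist}
Assume {\rm(H1)--(H4)}.
\begin{itemize}
\item[\rm(a)] Equation \eqref{eq:root} has exactly one root $x^*$ in $[a,\infty)$, and
$v(\infty,x)=\int_{(x^*,\infty)}f(y)\,G_\alpha(x,dy)$ for all $x$.
\item[\rm(b)] There is a continuous non-decreasing function $B$ on $[0,\infty)$, with $B(0)=a$ and $B(u)\to x^*$ as $u\to\infty$, such that $v(u,x)=v_B(u,x)$ for all $u<\infty$ and $x\in\R$. The stopping time $\inf\{s\in[0,u)\colon X_s>B(u-s)\}\wedge u$ is optimal.
\item[\rm(c)] For every $c\ge x^*$, the function $B$ is $c$-admissible, and $b=B$ satisfies
\begin{equation}\label{eq:green}
g(c)=q\int_\R g(y)\,G_{\alpha+q}(c,dy)
+\int_0^\infty qe^{-qu}\int_{(b(u),\infty)}f(y)\,G_{\alpha+q}(c,dy)\,du
\end{equation}
for all $q>0$. No other $c$-admissible function $b\colon[0,\infty)\to[a,c]$, monotone or not, satisfies \eqref{eq:green} for all $q=1,2,\dots$
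\end{itemize}
\end{teo}

By Fubini's theorem, the right-hand side of \eqref{eq:green} is $\int_0^\infty qe^{-qu}v_b(u,c)\,du$. The function $v_b(\cdot,c)$ is bounded, so it is determined almost everywhere by its Laplace transform at the positive integers. Hence \eqref{eq:green}, whether required for all $q>0$ or for all $q=1,2,\dots$, is equivalent to
\begin{equation}\label{eq:level}
v_b(u,c)=g(c)\quad\text{for almost every }u>0.
\end{equation}

\begin{example}[The speed restriction is sharp]\label{ex:sharp}
Let $X_s=X_0-s$, so that $\ell(x,y)=|x-y|$. Fix $0<\eps<1/3$ and put
\[
f(y)=e^{-\alpha y}\big(\ind{(0,\infty)}(y)-\eps^{-1}\ind{(-\eps,0]}(y)\big),\qquad
g(x)=R_\alpha f(x)=e^{-\alpha x}\int_{-\infty}^xe^{\alpha y}f(y)\,dy.
\]
Then (H1)--(H4) hold with $a=0$, and $x^*=1$. Let $\eta\colon[0,1]\to[0,1]$ be either the identity or the piecewise linear function with values $0,1,0,1$ at $0,\frac13,\frac23,1$. Let $b$ be the inverse of $y\mapsto y+\eps\eta(y)$ on $[0,1+\eps]$, and let $b=1$ afterwards. The substitution $y=1-s$ gives
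\[
e^{\alpha}\big(v_b(u,1)-g(1)\big)
=\min\{(u-1)^+/\eps,\,1\}-\operatorname{Leb}\{y\in(0,1)\colon\eps\eta(y)\le u-1\}.
\]
Both choices of $\eta$ preserve Lebesgue measure, so both curves satisfy \eqref{eq:level} with $c=1$. The first is admissible, hence equal to $B$. The second is different, continuous and non-decreasing, and it satisfies $\ell(b(s),b(t))\le|s-t|/(1-3\eps)$.
\end{example}

\section{Proofs}\label{sec:proofs}

We first prove Theorem \ref{teo:exist}, taking Theorem \ref{teo:main} for granted.

We use the following classical facts, which hold under (H1); see \citet{elkaroui} and \citet{elm}. For $u\le\infty$, the process $Z_s=e^{-\alpha s}v(u-s,X_s)$, $s\le u$, is the Snell envelope of $Y$. It is a c\`adl\`ag supermartingale of class (D), with $Z_u=Y_u$ and
\[
Z_\sigma=\operatorname*{ess\,sup}_{\sigma\le\tau\le u}\E_x(Y_\tau\mid\F_\sigma)
\]
for stopping times $\sigma\le u$. Let $A$ be its compensator, so that $A_0=0$ and $Z+A$ is a martingale. For each $r$, the process $A$ is a.s.\ constant between $r$ and the first time $s\ge r$ at which $Z_s=Y_s$, endpoints included.

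\begin{proof}[Proof of Theorem \ref{teo:exist}]
\emph{Step 1: the curve.} For $u<u'\le\infty$,
\[
0\le v(u',x)-v(u,x)\le\E_x\sup_{u\le s\le u'}|Y_s-Y_u|.
\]
Since $X$ has no jumps at fixed times, (H1) shows that $v(\cdot,x)$ is continuous on $[0,\infty]$. Next we claim that, for $a\le x<y$ and $u\le\infty$,
\begin{equation}\label{eq:propagate}
v(u,x)=g(x)\quad\Longrightarrow\quad v(u+\ell(x,y),y)=g(y).
\end{equation}
Start from $y$ with horizon $u'=u+\ell(x,y)$. If $x$ is reached within the horizon, the time then remaining is at most $u$, so $Z_{\rho_x}=Y_{\rho_x}$. For $\tau\le u'$, \eqref{eq:dynkin} and (H2) therefore give
\[
\E_yY_\tau\le\E_yY_{\tau\wedge\rho_x}=g(y)-\E_yN_{\tau\wedge\rho_x}\le g(y),
\]
which proves \eqref{eq:propagate}. Define
\[
B(u)=\inf\{x\ge a\colon v(u,x)=g(x)\}\in[a,\infty],\qquad 0\le u\le\infty.
\]
Then $v(u,x)=g(x)$ for $x>B(u)$, and $v(u,x)>g(x)$ for $a\le x<B(u)$. The function $B$ is non-decreasing and $B(0)=a$. By the continuity of $v(\cdot,x)$, it is left-continuous on $(0,\infty]$.

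\emph{Step 2: right-continuity.} This is a probabilistic form of an argument known for diffusions, see \citet{deangelis}. Suppose that $B(u_0)<x<y<z<B(u_0+)$, and let $\rho$ be the exit time from $(x,z)$. Take $u>u_0$ and $n$ with $1/n<u-u_0$, and put $\sigma=\rho\wedge(1/n)$. For the horizon $u$ we have $Z>Y$ before $\sigma$. Hence, for every starting point $y'$,
\[
v(u,y')=\E_{y'}\,e^{-\alpha\sigma}v(u-\sigma,X_\sigma)\le\E_{y'}\,e^{-\alpha\sigma}v(u,X_\sigma).
\]
Iterating $n$ times with the Markov property, we get
$v(u,y)\le\E_y\,e^{-\alpha(\rho\wedge1)}v(u,X_{\rho\wedge1})$.
Now let $u\downarrow u_0$, using $g\le v(u,\cdot)\le v(\infty,\cdot)$ for domination. Since $X_{\rho\wedge1}\ge x>B(u_0)$, we obtain
\[
g(y)\le\E_yY_{\rho\wedge1}=g(y)-\E_yN_{\rho\wedge1}<g(y).
\]
This contradiction shows that $B\colon[0,\infty]\to[a,\infty]$ is continuous.

\emph{Step 3: the compensator.} Fix $u\le\infty$ and a starting point $x$. We first bound $A$ by $N$, in the spirit of \citet{jacka93}. For $r<s\le u$ and a stopping time $\tau\in[r,u]$, (H3) gives
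\[
\E_x(Y_\tau\mid\F_r)\le\E_x(Y_{\tau\vee s}+N_{\tau\vee s}-N_\tau\mid\F_r)
\le\E_x(Z_s+N_s-N_r\mid\F_r).
\]
So $Z+N$ is a submartingale. By uniqueness in the Doob--Meyer decomposition, $N-A$ is non-decreasing. Thus $0\le dA\le dN$.

Every point of $\{s<u\colon a<X_s<B(u-s)\}$ is the left end of an interval contained in this set. Up to countably many points, the set is therefore a union of intervals with rational ends on which $Z>Y$. Hence $dA=0$ on it.

Now take rationals $r<u$ and $y>B(u-r)$. On $\{X_r>y\}$, let $\sigma$ be the first time after $r$ at which $X\le y$, truncated at $u$. There are no negative jumps, so $X_s\ge y>B(u-s)$ for all finite $s$ in the closed interval $[r,\sigma]$. There $Z_s=e^{-\alpha s}R_\alpha f(X_s)$. By \eqref{eq:dynkin}, $Z+N$ has martingale increments on $[r,\sigma]$, and so $dA=dN$ on this interval. These intervals cover $\{s<u\colon X_s>B(u-s)\}$ up to countably many points.

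Since $v(u,x)=\E_x(Y_u+A_u)$, we conclude that
\begin{equation}\label{eq:squeeze}
0\le v(u,x)-\E_x\Big(Y_u+\int_0^u\ind{\{X_s>B(u-s)\}}\,dN_s\Big)
\le\E_x\int_0^u\ind{\{X_s=B(u-s)\}}\,dN_s.
\end{equation}

\emph{Step 4: proof of {\rm(a)}.} Put $x^*=B(\infty)$. For $u=\infty$ the last term of \eqref{eq:squeeze} vanishes by (H4), and we get the formula for $v(\infty,\cdot)$. If $x^*$ were infinite, then $g\le v(\infty,\cdot)=0$, contrary to (H1). So $x^*<\infty$.

For $a\le z\le c$, (H2) and \eqref{eq:factor} give
\[
\E_c\big(e^{-\alpha\rho_z}\big)\Big(g(z)-\int_{(z,\infty)}f(y)\,G_\alpha(z,dy)\Big)
=\int_{(-\infty,z]}f(y)\,G_\alpha(c,dy).
\]
The first factor is positive by (H4). The right-hand side is strictly increasing in $z$ by Lemma \ref{lem:ell}(c). If $c>x^*$, its value at $z=x^*$ is $g(c)-v(\infty,c)=0$. As $c$ can be arbitrarily large, $x^*$ is the only root of \eqref{eq:root} in $[a,\infty)$. In particular $v(\infty,x^*)=g(x^*)$, and therefore
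\begin{equation}\label{eq:above}
v(u,c)=g(c)\qquad\text{for all }u\le\infty\text{ and }c\ge x^*.
\end{equation}

\emph{Step 5: proof of {\rm(b)} and {\rm(c)}.} The integral over $u\in(0,\infty)$ of the last term of \eqref{eq:squeeze} is
\[
\int_0^\infty\int_{(a,\infty)}\ind{\{y=B(r)\}}f(y)\,G_\alpha(x,dy)\,dr=0.
\]
Hence $v(u,x)=v_B(u,x)$ for almost every $u$. When $u'\downarrow u$, the indicator $\ind{\{X_s>B(u'-s)\}}$ increases to $\ind{\{X_s>B(u-s)\}}$. So $v_B(\cdot,x)$ is right-continuous, and the equality holds for every $u$.

If $u<u'$ and $B(u)<x<y<B(u')$, then \eqref{eq:propagate} forces $\ell(x,y)<u'-u$. By (H4) and Lemma \ref{lem:ell}(a), $B$ is $c$-admissible for every $c\ge x^*$. By \eqref{eq:above} it satisfies \eqref{eq:level}.

Finally take $T=0$ and the curve $t\mapsto B(-t)$ in Theorem \ref{teo:main}. Condition (ii) is \eqref{eq:level}, conditions (iii) and (v) follow from (H2), and (iv) holds because $v_B=v\ge g$. Part (a) of that theorem gives the optimal stopping time, and part (b) gives uniqueness.
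\end{proof}

We turn to Theorem \ref{teo:main}. Fix $c$ and $\beta=\alpha+1$. For $z\le c$ with $\ell(z,c)<\infty$, and a function $k$ that vanishes on $(c,\infty)$, put
\[
Wk(z)=\frac{\E_c\int_0^{\rho_z}e^{-\beta s}k(X_s)\,ds}{\E_c\,e^{-\beta\rho_z}},
\]
and set $Wk=0$ on $(c,\infty)$. This defines a positive kernel, and $W(z,\cdot)$ is carried by $(z,c]$. For such $z$ and $k$, formula \eqref{eq:dynkin} at $\rho_z$ shows that
\begin{equation}\label{eq:invert}
R_\beta|k|<\infty\ \text{ and }\ R_\beta k(c)=0\quad\Longrightarrow\quad R_\beta k(z)=-Wk(z).
\end{equation}
The first lemma bounds the iterates of $W$ in terms of the descent time.

\begin{lem}\label{lem:iterates}
Let $x<y\le c$ and $\ell(x,c)<\infty$. Let $k\ge0$ vanish on $(y,\infty)$ and satisfy $R_\beta k(c)<\infty$. For every $r>\ell(x,y)$ there is a finite $C$ such that
\[
n!\,W^{n+1}k(x)\le Cr^n,\qquad n\ge0.
\]
\end{lem}

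\begin{proof}
If a function vanishes on $(y,\infty)$, its image under $W$ vanishes on $[y,\infty)$. For $z\le y$ this image can be computed with $y$ in place of $c$, by the strong Markov property at $\rho_y$.

Fix $q>0$ and put $\varphi(z)=\E_z\,e^{-(\beta+q)\rho_x}$ for $z\ge x$. This function is non-increasing, $\varphi(x)=1$ and $\varphi(y)>0$. Let $z\in[x,y]$. On $\{s<\rho_z\}$ we have
$\varphi(X_s)=\varphi(z)\,\E_y(e^{-(\beta+q)(\rho_z-s)}\mid\F_s)$. Hence
\[
q\,\E_y\int_0^{\rho_z}e^{-\beta s}\varphi(X_s)\,ds
=\varphi(z)\,\E_y\big(e^{-\beta\rho_z}-e^{-(\beta+q)\rho_z}\big)
\le\varphi(z)\,\E_y\,e^{-\beta\rho_z}.
\]
Thus $\varphi_0=\varphi\ind{[x,y]}$ satisfies $qW\varphi_0\le\varphi_0$ on $[x,c]$.

By its definition $Wk$ is non-increasing on $[x,c]$, and $Wk(x)<\infty$. So $Wk\le Wk(x)\,\varphi_0/\varphi(y)$ on $[x,c]$. Choose $r'\in(\ell(x,y),r)$, so that $\P_y(\rho_x\le r')>0$. Then
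\[
W^{n+1}k(x)\le\frac{Wk(x)}{q^n\varphi(y)}\le\frac{Wk(x)\,e^{\beta r'}}{\P_y(\rho_x\le r')}\cdot\frac{e^{qr'}}{q^n}.
\]
For $n\ge1$ take $q=n/r'$. Since $n!\le e\sqrt n\,(n/e)^n$, the quantity $n!\,W^{n+1}k(x)$ is at most a constant times $\sqrt n\,(r')^n$.
\end{proof}

Admissibility enters through the following observation. Let $b$ be $c$-admissible, $t_0<T$ and $b(t_0)<x$. Choose $\eps>0$ such that $t_0+4\eps<T$ and $b<x$ on $[t_0-4\eps,t_0+4\eps]$. Then
\begin{equation}\label{eq:cone}
x\le y\le b(t)\quad\Longrightarrow\quad|t-t_0|\ge\ell(x,y)+4\eps.
\end{equation}
Indeed, $t$ lies outside that interval. If $t'$ is the endpoint nearest to $t$, additivity and \eqref{eq:speed} give $\ell(x,y)\le\ell(b(t'),b(t))\le|t-t'|$.

Suppose that $b$ satisfies (v), and put
\[
w=V_b-\tilde g,\qquad \phi(t,y)=-f(t,y)\ind{\{y\le b(t)\}},\qquad h=g(T,\cdot)-\tilde g(T,\cdot).
\]
The function $h$ vanishes on $[b(T),\infty)$. Writing $Q_sk(x)=e^{-\alpha s}\E_xk(X_s)$, we have
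\begin{equation}\label{eq:w}
w(t,\cdot)=\int_t^TQ_{s-t}\phi(s,\cdot)\,ds+Q_{T-t}h.
\end{equation}
By the strong Markov property, for every stopping time $\sigma\le T-t$,
\begin{align}
w(t,x)&=\E_x\Big(\int_0^\sigma e^{-\alpha s}\phi(t+s,X_s)\,ds+e^{-\alpha\sigma}w(t+\sigma,X_\sigma)\Big),\label{eq:mw}\\
V_b(t,x)&=\E_x\Big(\int_0^\sigma e^{-\alpha s}f(t+s,X_s)\ind{\{X_s>b(t+s)\}}\,ds+e^{-\alpha\sigma}V_b(t+\sigma,X_\sigma)\Big).\label{eq:mv}
\end{align}

\begin{lem}[Unique continuation]\label{lem:ucp}
Let $b$ be $c$-admissible and satisfy {\rm(ii)} and {\rm(v)}. Then, for every $x$, we have $w(t,x)=0$ for almost every $t$ such that $b(t)<x$.
\end{lem}

\begin{proof}
For $x=c$ this is (ii). For $x>c$, formula \eqref{eq:mw} gives
\[
w(t,x)=\E_x\big(e^{-\alpha\rho_c}w(t+\rho_c,c);\ t+\rho_c\le T\big).
\]
By Tonelli's theorem, $w(\cdot,x)=0$ almost everywhere. It remains to treat $x<c$. Fix $t_0<T$ with $b(t_0)<x$, and $\eps$ as in \eqref{eq:cone}. Note that $\ell(x,c)<\infty$. It suffices to prove that $w(\cdot,x)=0$ almost everywhere in $(t_0-\eps,t_0+\eps)$.

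\emph{Step 1: an equation in the space variable.} For a continuous, compactly supported $\psi\colon\R\to\mathbb C$, put
\[
w_\psi(y)=\int_{-\infty}^T\psi(t)e^tw(t,y)\,dt,\qquad
\nu_\psi(y)=\int_{-\infty}^T\psi(t)e^t\phi(t,y)\,dt+\psi(T)e^Th(y).
\]
The function $\Gamma=R_\alpha\bar f+\sup_sQ_s|h|$ is finite, by \eqref{eq:terminal} and the bound $Q_s|\tilde g(T,\cdot)|\le R_\alpha\bar f$. Let $\bar w$ be given by \eqref{eq:w} with $|\phi|$ and $|h|$ in place of $\phi$ and $h$. Since $R_\beta=\int_0^\infty e^{-r}Q_r\,dr$, each of
\[
\bar w(t,\cdot),\qquad R_\beta\bar w(t,\cdot),\qquad R_\beta|\phi(t,\cdot)|,\qquad R_\beta|h|
\]
is at most $\Gamma$, for all $t$. These bounds justify the uses of Fubini's theorem and of Lemma \ref{lem:iterates} below.

If $R_\beta|k|<\infty$ and $t\le s$, then $e^tR_\beta Q_{s-t}k=\int_{-\infty}^te^rQ_{s-r}k\,dr$. For compactly supported $\psi$ of class $C^1$, integration by parts therefore gives
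\[
\int_{-\infty}^s\psi(t)e^tQ_{s-t}k\,dt
=R_\beta\Big(\psi(s)e^sk-\int_{-\infty}^s\psi'(t)e^tQ_{s-t}k\,dt\Big).
\]
Apply this with $k=\phi(s,\cdot)$ and integrate over $s<T$. Then add the same identity with $s=T$ and $k=h$. By \eqref{eq:w}, the result is
\[
w_\psi=R_\beta(\nu_\psi-w_{\psi'}).
\]
The functions $\nu_\psi$ and $w_{\psi'}$ vanish on $(c,\infty)$, and $w_\psi(c)=0$. Hence \eqref{eq:invert} yields
\begin{equation}\label{eq:sideways}
w_\psi=W(w_{\psi'}-\nu_\psi)\qquad\text{on }[x,c].
\end{equation}

\emph{Step 2: a series for the Cauchy transform.} Choose a real, compactly supported $\chi$ of class $C^1$, with $\chi(t)=1$ for $|t-t_0|\le\ell(x,c)+4\eps$. The function
\[
F(\zeta)=\int_{-\infty}^T\frac{\chi(t)e^tw(t,x)}{\zeta-t}\,dt
\]
is holomorphic in $\mathbb C\setminus\R$. For each $y$ define a finite signed measure on the time axis by
\[
\mu_y(dt)=e^t\big(\chi'(t)w(t,y)-\chi(t)\phi(t,y)\big)\ind{\{t<T\}}\,dt-e^T\chi(T)h(y)\,\delta_T(dt).
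\]
Its total variation $\|\mu_y\|$ is $G_\beta(c,dy)$-integrable and vanishes for $y>c$. For non-real $\zeta$, put
\[
p_n(t)=\frac{n!}{(\zeta-t)^{n+1}},\qquad k_n^\zeta(y)=\int p_n(t)\,\mu_y(dt).
\]
Since $p_n'=p_{n+1}$, equation \eqref{eq:sideways} with $\psi=\chi p_n$ reads $w_{\chi p_n}=Wk_n^\zeta+Ww_{\chi p_{n+1}}$. As $F(\zeta)=w_{\chi p_0}(x)$, iteration gives
\[
F(\zeta)=\sum_{j=0}^nW^{j+1}k_j^\zeta(x)+W^{n+1}w_{\chi p_{n+1}}(x).
\]
Apply Lemma \ref{lem:iterates} with $y=c$, $r=\ell(x,c)+\eps$ and $k=\int_{-\infty}^T|\chi(t)|e^t|w(t,\cdot)|\,dt$. It bounds the modulus of the last term by $C(n+1)r^n|\operatorname{Im}\zeta|^{-n-2}$. Therefore
\begin{equation}\label{eq:series}
F(\zeta)=\sum_{n\ge0}W^{n+1}k_n^\zeta(x)\qquad\text{if }|\operatorname{Im}\zeta|>\ell(x,c)+\eps.
\end{equation}

\emph{Step 3: continuation across the real axis.} For $y\in(x,c]$, the measure $\mu_y$ is carried by
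\[
\{t\colon|t-t_0|\ge\ell(x,y)+4\eps\}.
\]
For the term with $\chi'$ this follows from the choice of $\chi$. The terms with $\phi$ and $h$ vanish unless $y\le b(t)$, and then \eqref{eq:cone} applies.

By Lemma \ref{lem:ell}(a) there are points $x=y_0<\dots<y_m=c$ with $\ell(y_{j-1},y_j)\le\eps$. Put $\ell_j=\ell(x,y_j)$, and consider the strip $\Sigma=\{\zeta\colon|\operatorname{Re}\zeta-t_0|<\eps\}$. If $y\in(y_{j-1},y_j]$ and $t$ belongs to the set above, then $|\zeta-t|\ge\ell_j+2\eps$ for all $\zeta\in\Sigma$. So every term of \eqref{eq:series} is defined and holomorphic on the whole of $\Sigma$. Moreover, by Lemma \ref{lem:iterates},
\[
|W^{n+1}k_n^\zeta(x)|
\le\sum_{j=1}^m\frac{n!\,W^{n+1}\big(\|\mu_\cdot\|\ind{(y_{j-1},y_j]}\big)(x)}{(\ell_j+2\eps)^{n+1}}
\le C\sum_{j=1}^m\frac{(\ell_j+\eps)^n}{(\ell_j+2\eps)^{n+1}},
\]
where $C$ does not depend on $n$ or $\zeta$. The series thus converges uniformly on $\Sigma$ to a holomorphic function. By \eqref{eq:series} and the identity theorem, this function equals $F$ on both halves of $\Sigma\setminus\R$.

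Consequently $F(t-i\delta)-F(t+i\delta)\to0$ as $\delta\downarrow0$, for $|t-t_0|<\eps$. This difference is $2\pi i$ times the Poisson integral of the integrable function $\chi(t)e^tw(t,x)\ind{\{t<T\}}$. A Poisson integral converges to its boundary function almost everywhere, and $\chi=1$ on $(t_0-\eps,t_0+\eps)$. The lemma follows.
\end{proof}

The next lemma deals with the exceptional times. It does not use (iv).

\begin{lem}\label{lem:lower}
Let $b$ be $c$-admissible and satisfy {\rm(ii)}, {\rm(iii)} and {\rm(v)}. Then $V_b(t,x)\le g(t,x)$ whenever $x>b(t)$. Moreover, for all $(t,x)$,
\[
V_b(t,x)\le\E_x\,e^{-\alpha\tau_b}g(t+\tau_b,X_{\tau_b})\le V(t,x).
\]
\end{lem}

\begin{proof}
At time $T$ we have $V_b=g$, so let $t<T$. The integral term of $V_b(t,x)$ is lower semicontinuous in $t$. This follows from Fatou's lemma, (iii), and the continuity in time of $b$ and $f$. The terminal term is continuous in $t$, by \eqref{eq:terminal} and the absence of jumps at fixed times. By Lemma \ref{lem:ucp} and (v), $V_b(\cdot,x)=g(\cdot,x)$ on a dense subset of the open set $\{t<T\colon b(t)<x\}$. As $g$ is continuous, the first assertion follows.

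The process inside the expectation in \eqref{eq:mv} is optional. At every stopping time it equals the conditional expectation of the integrable variable that defines $V_b$. By the optional section theorem it is indistinguishable from a c\`adl\`ag martingale. Hence $s\mapsto V_b(t+s,X_s)$ is a.s.\ right-continuous. Together with the first assertion, this gives $V_b\le g$ at $(t+\tau_b,X_{\tau_b})$ on $\{\tau_b<\infty\}$. Now take $\sigma=\tau_b$ in \eqref{eq:mv}; the integral vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
(a) Let $t<T$ and $x>b(t)$. Let $\sigma$ be the first $s$ with $X_s\le b(t+s)$, truncated at $T-t$. Since $b$ is continuous and $X$ has no negative jumps, $X_\sigma\ge b(t+\sigma)$ on $\{\sigma<\infty\}$, with equality unless $t+\sigma=T$. By (iv), (v) and $V_b(T,\cdot)=g(T,\cdot)$, we have $w(t+\sigma,X_\sigma)\ge0$. The integral in \eqref{eq:mw} vanishes, so $w(t,x)\ge0$.

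Together with (iv), this shows that $V_b\ge g$ everywhere. By \eqref{eq:mv} and (iii), for every $\tau\le T-t$,
\[
V_b(t,x)\ge\E_x\,e^{-\alpha\tau}V_b(t+\tau,X_\tau)\ge\E_x\,e^{-\alpha\tau}g(t+\tau,X_\tau).
\]
So $V_b\ge V$. Lemma \ref{lem:lower} now shows that $V_b=V$, that $V=g$ above the curve, and that $\tau_b$ is optimal. For the other stopping times in the statement, both inequalities in the last display are equalities.

(b) Put $w_1=V_{b_1}-\tilde g$. Lemma \ref{lem:lower} applies to $b_1$ and gives $V_{b_1}\le V$. By (a),
\begin{equation}\label{eq:wneg}
w_1(t,y)\le0\qquad\text{for }y>b(t).
\end{equation}
We first show that $b_1\le b$. Otherwise there are $x$ and $t_0<T$ with $b(t_0)<x<b_1(t_0)$. Put $d=\ell(x,c)<\infty$ and $t_1=t_0-d$. Moving $t_0$ slightly, we may assume by (ii) that $w_1(t_1,c)=0$. Take $\eps$ as in \eqref{eq:cone} for the curve $b$, and let $\sigma=\rho_x\wedge(d+\eps)$.

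Under $\P_c$, almost surely $X_s>b(t_1+s)$ for all $s\le\sigma$. Indeed, suppose that $s\le\sigma$ and $y=X_s\in[x,b(t_1+s)]$. Lemma \ref{lem:ell}(b) and \eqref{eq:cone} give
\[
(d-s)^+\le\ell(x,y)\le|s-d|-4\eps.
\]
This forces $s\ge d+4\eps$, which is impossible. In particular, $f(t_1+s,X_s)>0$ for $s\le\sigma$.

Formula \eqref{eq:mw} for $w_1$, together with \eqref{eq:wneg}, now gives
\[
\E_c\int_0^\sigma e^{-\alpha s}f(t_1+s,X_s)\ind{\{X_s\le b_1(t_1+s)\}}\,ds
=\E_c\,e^{-\alpha\sigma}w_1(t_1+\sigma,X_\sigma)\le0.
\]
Hence the set $\{s<\sigma\colon X_s\le b_1(t_1+s)\}$ has Lebesgue measure zero almost surely.

On the other hand, $t_1+\ell(y,c)\to t_0$ as $y\downarrow x$. So we can choose $y\in(x,c)$ with $y<b_1(t_1+\ell(y,c))$. With positive probability, $\rho_y$ is so close to $\ell(y,c)$ that $\rho_y<d+\eps$ and $y<b_1(t_1+\rho_y)$. On this event $\rho_y<\sigma$. By right-continuity, $X_s<b_1(t_1+s)$ during an interval of positive length after $\rho_y$. This contradiction proves that $b_1\le b$.

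It follows that
\[
0\ge V_{b_1}(t,x)-V_b(t,x)
=\E_x\int_0^{T-t}e^{-\alpha s}f(t+s,X_s)\ind{\{b_1(t+s)<X_s\le b(t+s)\}}\,ds.
\]
If $t<T$ and $b_1(t)<x<b(t)$, the right-hand side would be positive, again by right-continuity. So $b_1=b$ before $T$, and also at a finite $T$ by continuity.
\end{proof}

\section{Application: the American call on a L\'evy-driven Ornstein--Uhlenbeck process}\label{sec:app}

Let $\gamma>0$ and
\[
dX_s=-\gamma X_s\,ds+dL_s,
\]
where $L$ is any L\'evy process without negative jumps and with finite mean $m=\E L_1$. The reward is $g(x)=(x-K)^+$. \citet{cm} treat the perpetual problem with $K=0$, for a Brownian motion plus exponential jumps, by numerical Fourier inversion. We allow every horizon, and we need only the stationary law of $X$.

Put $\xi_s=\int_0^se^{-\gamma r}dL_r$ and $\xi=\lim_{s\to\infty}\xi_s$. Under $\P_x$, the variable $X_s$ has the law of $xe^{-\gamma s}+\xi_s$, and $\xi$ has the stationary law \citep[Section 17]{sato}. For $p>0$ let
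\[
M_p(y)=\E\big[((y-\xi)^+)^p\big],
\]
and define
\[
f(y)=(\alpha+\gamma)y-\alpha K-m,\qquad a=\max\Big\{K,\frac{\alpha K+m}{\alpha+\gamma}\Big\}.
\]
We assume that $\P(\xi<a)>0$.

The supports of infinitely divisible laws are described in \citet[Section 24]{sato}, and there are two cases. If $L$ has unbounded variation, then $\xi$ and each $\xi_s$, $s>0$, have support $\R$. The assumption then holds, and $\ell\equiv0$. If $L$ has bounded variation and drift $\delta$, the support of $\xi_s$ has left end $\delta(1-e^{-\gamma s})/\gamma$, and that of $\xi$ has left end $\delta/\gamma$. The assumption then reads $\gamma a>\delta$, and
\[
\ell(x,y)=\frac1\gamma\Big|\log\frac{\gamma y-\delta}{\gamma x-\delta}\Big|,\qquad x,y\ge a.
\]

Below the starting point, the Green kernel is a fractional integral of the stationary law. Fractional integrals of this kind appear as scale functions of a related risk process in \citet{lp}. We include a direct proof.

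\begin{lem}\label{lem:ou}
For $\beta>0$ and $c\ge a$ there is a constant $C\in(0,\infty)$ such that
\[
G_\beta(c,(-\infty,y])=C\,M_{\beta/\gamma}(y),\qquad y\le c.
\]
\end{lem}

\begin{proof}
The function $\kappa(\theta)=\log\E e^{-\theta L_1}$ is finite and convex on $[0,\infty)$, and $\kappa(0)=0$. Hence
\[
\E e^{-\xi_s}=\exp\int_0^s\kappa(e^{-\gamma r})\,dr\le e^{|\kappa(1)|/\gamma}.
\]
So the left tails of $\xi_s$ and $\xi$ decay exponentially, uniformly in $s$. Put $p=\beta/\gamma$. For $x>0$, substitute $r=xe^{-\gamma s}$ in the definition of $G_\beta$. By dominated convergence, as $x\to\infty$,
\[
x^pG_\beta(x,(-\infty,y])=\frac1\gamma\int_0^xr^{p-1}\,\P\big(\xi_{\gamma^{-1}\log(x/r)}\le y-r\big)\,dr
\longrightarrow\frac{M_p(y)}\beta .
\]
For $y\le c\le x$, the left-hand side equals $x^p\,\E_x(e^{-\beta\rho_c})\,G_\beta(c,(-\infty,y])$, by \eqref{eq:factor}. Since $M_p(c)>0$, the case $y=c$ shows that $x^p\,\E_x e^{-\beta\rho_c}$ has a finite positive limit. The lemma follows.
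\end{proof}

\begin{cor}\label{cor:ou}
Under the assumptions of this section, Theorem \ref{teo:exist} applies. The perpetual threshold $x^*$ is the only root in $[a,\infty)$ of
\begin{equation}\label{eq:ouroot}
f(x)\,M_{\alpha/\gamma}(x)=\gamma\,M_{\alpha/\gamma+1}(x).
\end{equation}
The exercise boundary $B$ satisfies, for every $p>\alpha/\gamma$,
\begin{equation}\label{eq:oubdry}
\int_0^\infty e^{-(\gamma p-\alpha)u}\Big((p+1)f(B(u))M_p(B(u))-(\alpha+\gamma)M_{p+1}(B(u))\Big)du=M_{p+1}(K).
\end{equation}
If $L$ has unbounded variation, $B$ is the only bounded continuous solution with values in $[a,\infty)$. If $L$ has bounded variation, it is the only such solution for which $\log(\gamma B-\delta)$ is $\gamma$-Lipschitz.
\end{cor}

\begin{proof}
We have $\sup_{s\le1}|X_s|\le|X_0|+2\sup_{s\le1}|L_s|$, and the last variable is integrable. Also $\E_x|X_1|\le e^{-\gamma}|x|+\E|\xi_1|$. By the Markov property, $\E_x\sup_{n\le s\le n+1}|X_s|$ is bounded in $n$. This gives (H1) and $R_\alpha|f|<\infty$.

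From $\E_xX_s=xe^{-\gamma s}+m(1-e^{-\gamma s})/\gamma$ we get $\tilde g(x):=R_\alpha f(x)=x-K$, and hence (H2). By the Meyer--Tanaka formula,
\[
Y_s+\int_0^se^{-\alpha r}f(X_r)\ind{\{X_r>K\}}\,dr
\]
is the sum of the martingale $\int_0^se^{-\alpha r}\ind{\{X_{r-}>K\}}\,d(L_r-mr)$ and a non-decreasing process. As $f\le0$ on $(K,a]$, (H3) follows.

Lemma \ref{lem:ou} gives $G_\alpha(y,(-\infty,a])>0$ and $G_\alpha(y,\{y\})=0$ for $y\ge a$. The strong Markov property gives $G_\alpha(x,\{y\})\le G_\alpha(y,\{y\})$ for all $x$. So (H4) holds.

Equation \eqref{eq:root} says that $\int_{(-\infty,x^*]}f(y)\,G_\alpha(x^*,dy)=0$. By the resolvent identity $\tilde g=R_{\alpha+q}(f+q\tilde g)$, equation \eqref{eq:green} is equivalent to
\begin{equation}\label{eq:below}
\int_0^\infty e^{-qu}\int_{(-\infty,b(u)]}f(y)\,G_{\alpha+q}(c,dy)\,du=\int_\R(g-\tilde g)(y)\,G_{\alpha+q}(c,dy).
\end{equation}
Here $(g-\tilde g)(y)=(K-y)^+$, so only points $y\le c$ are involved. By Lemma \ref{lem:ou} we may replace the Green kernel by $dM_p$, with $p=\alpha/\gamma$ in the first equation and $p=(\alpha+q)/\gamma$ in the second. Integration by parts gives
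\[
\int_{-\infty}^zf\,dM_p=f(z)M_p(z)-\frac{\alpha+\gamma}{p+1}M_{p+1}(z),\qquad
\int_\R(K-y)^+\,dM_p(y)=\frac{M_{p+1}(K)}{p+1}.
\]
We obtain \eqref{eq:ouroot} and \eqref{eq:oubdry}. The latter does not involve $c$. For uniqueness, given a solution $b$ in the stated class, take $c=\max\{x^*,\sup b\}$ in Theorem \ref{teo:exist}(c).
\end{proof}

\begin{example}[$\alpha=\gamma=1$, $K=0$]
Let $L$ be a standard Brownian motion plus an independent compound Poisson process of rate one, with standard exponential jumps. Then $\xi$ is the sum of a centred normal variable of variance $1/2$ and an independent standard exponential variable. Equation \eqref{eq:ouroot} becomes
\[
(2x-1)M_1(x)=M_2(x),
\]
and numerically $x^*\approx1.1442$. Without jumps it becomes $2xM_1(x)=M_2(x)$, and $x^*\approx0.5939$. These are the two values reported by \citet{cm}; the second case goes back to \citet{taylor}. The majorization that Crocce and Mordecki check on a plot is now a consequence of Theorem \ref{teo:exist}. In the model with jumps, $B$ rises continuously from $1/2$ to $x^*$ and is determined by \eqref{eq:oubdry}.
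\end{example}

\begin{example}[$\gamma=0$: the American put]
Let $X$ be a L\'evy process without negative jumps, and put $\kappa(\theta)=\log\E_0e^{-\theta X_1}$. Assume that $\kappa(1)=\alpha$, so that the discounted price $e^{-\alpha s-X_s}$ is a martingale. The put with unit strike has reward $g(x)=(1-e^{-x})^+$.

If $\beta=\kappa(\theta)$ with $\theta\ge1$, optional stopping gives $\E_c\,e^{-\beta\rho_y}=e^{-\theta(c-y)}$ for $y\le c$. By \eqref{eq:factor} and spatial homogeneity, $G_\beta(c,dy)$ is a positive multiple of $e^{\theta y}dy$ on $(-\infty,c]$. Take
\[
a=0,\qquad f=\alpha-\frac{\ind{(-\infty,0]}}{G_\alpha(0,(-\infty,0])}.
\]
Then (H1) and (H2) hold, and (H4) follows as above. The Meyer--Tanaka formula for the bounded process $Y_s=(e^{-\alpha s}-e^{-\alpha s-X_s})^+$ gives (H3).

Equation \eqref{eq:green} uses $f$ only on $(0,\infty)$, where $f=\alpha$. For $q>0$, the function $g_0(x)=1-e^{-x}$ satisfies $g_0=R_{\alpha+q}(\alpha+qg_0)$. So \eqref{eq:green} reduces to \eqref{eq:below}, with $\alpha$ and $g_0$ in place of $f$ and $\tilde g$. For $b=B$ this is
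\[
\int_0^\infty e^{\theta B(u)-(\kappa(\theta)-\alpha)u}\,du=\frac1{\alpha(\theta-1)},\qquad\theta>1.
\]
For Brownian motion, equations of this type are those of \citet{mckean} and \citet{go}. By Theorem \ref{teo:exist}, for every process of this example $B$ is the only bounded, continuous, non-negative solution that satisfies $\ell(B(s),B(t))\le|s-t|$. The exercise price with remaining time $u$ is $e^{-B(u)}$.
\end{example}

\begin{thebibliography}{99}

\bibitem[Benth et~al.(2008)]{benth}
F.~E. Benth, J.~\v{S}altyt\.{e} Benth and S.~Koekebakker.
\emph{Stochastic Modelling of Electricity and Related Markets}. World Scientific, 2008.

\bibitem[Carr et~al.(1992)]{cjm}
P.~Carr, R.~Jarrow and R.~Myneni.
Alternative characterizations of American put options. \emph{Math. Finance} 2:87--106, 1992.

\bibitem[Christensen et~al.(2019)]{ccms}
S.~Christensen, F.~Crocce, E.~Mordecki and P.~Salminen.
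On optimal stopping of multidimensional diffusions. \emph{Stochastic Process. Appl.} 129:2561--2581, 2019.

\bibitem[Christensen and Fischer(2021)]{cf}
S.~Christensen and S.~Fischer.
A new integral equation for Brownian stopping problems with finite time horizon. arXiv:2110.02655, 2021.

\bibitem[Christensen and Salminen(2013)]{cs}
S.~Christensen and P.~Salminen.
Riesz representation and optimal stopping with two case studies. arXiv:1309.2469, 2013.

\bibitem[Christensen et~al.(2013)]{cst}
S.~Christensen, P.~Salminen and B.~Q. Ta.
Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.} 123:1138--1159, 2013.

\bibitem[Crocce(2014)]{crocce}
F.~Crocce.
\emph{Optimal Stopping for Strong Markov Processes: Explicit solutions and verification theorems for diffusions, multidimensional diffusions, and jump-processes}. PhD thesis, arXiv:1405.7539, 2014.

\bibitem[Crocce and Mordecki(2024)]{cm}
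F.~Crocce and E.~Mordecki.
Optimal stopping for Markov processes with positive jumps. arXiv:2411.08796, 2024.

\bibitem[De~Angelis(2015)]{deangelis}
T.~De~Angelis.
A note on the continuity of free-boundaries in finite-horizon optimal stopping problems for one-dimensional diffusions. \emph{SIAM J. Control Optim.} 53:167--184, 2015.

\bibitem[Egami and Koike(2025)]{ek}
M.~Egami and T.~Koike.
A potential-theoretic approach to optimal stopping in a spectrally L\'evy model. arXiv:2506.10538, 2025.

\bibitem[El~Karoui(1981)]{elkaroui}
N.~El~Karoui.
Les aspects probabilistes du contr\^ole stochastique. In \emph{Lecture Notes in Math.} 876, pages 73--238. Springer, 1981.

\bibitem[El~Karoui et~al.(1992)]{elm}
N.~El~Karoui, J.-P. Lepeltier and A.~Millet.
A probabilistic approach to the reduite in optimal stopping. \emph{Probab. Math. Statist.} 13:97--121, 1992.

\bibitem[Goodman and Ostrov(2002)]{go}
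J.~Goodman and D.~N. Ostrov.
On the early exercise boundary of the American put option. \emph{SIAM J. Appl. Math.} 62:1823--1835, 2002.

\bibitem[Jacka(1991)]{jacka91}
S.~D. Jacka.
Optimal stopping and the American put. \emph{Math. Finance} 1(2):1--14, 1991.

\bibitem[Jacka(1993)]{jacka93}
S.~D. Jacka.
Local times, optimal stopping and semimartingales. \emph{Ann. Probab.} 21:329--339, 1993.

\bibitem[Kim(1990)]{kim}
I.~J. Kim.
The analytic valuation of American options. \emph{Rev. Financ. Stud.} 3:547--572, 1990.

\bibitem[Loeffen and Patie(2010)]{lp}
R.~L. Loeffen and P.~Patie.
Absolute ruin in the Ornstein--Uhlenbeck type risk model. arXiv:1006.2712, 2010.

\bibitem[McKean(1965)]{mckean}
H.~P. McKean.
Appendix: A free boundary problem for the heat equation arising from a problem in mathematical economics. \emph{Industrial Management Review} 6:32--39, 1965.

\bibitem[Mordecki and Salminen(2007)]{ms}
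E.~Mordecki and P.~Salminen.
Optimal stopping of Hunt and L\'evy processes. \emph{Stochastics} 79:233--251, 2007.

\bibitem[Noba and Yamato(2023)]{ny}
K.~Noba and K.~Yamato.
Analytic property of generalized scale functions for standard processes with no negative jumps and its application to quasi-stationary distributions. arXiv:2308.09935, 2023.

\bibitem[Peskir(2005)]{peskir}
G.~Peskir.
On the American option problem. \emph{Math. Finance} 15:169--181, 2005.

\bibitem[Peskir and Shiryaev(2006)]{ps}
G.~Peskir and A.~N. Shiryaev.
\emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.

\bibitem[Pham(1997)]{pham}
H.~Pham.
Optimal stopping, free boundary, and American option in a jump-diffusion model. \emph{Appl. Math. Optim.} 35:145--164, 1997.

\bibitem[Salminen(1985)]{salminen}
P.~Salminen.
Optimal stopping of one-dimensional diffusions. \emph{Math. Nachr.} 124:85--101, 1985.

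\bibitem[Sato(1999)]{sato}
K.~Sato.
\emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem[Taylor(1968)]{taylor}
H.~M. Taylor.
Optimal stopping in a Markov process. \emph{Ann. Math. Statist.} 39:1333--1344, 1968.

\end{thebibliography}

\end{document}
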